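# Instance-Optimal Approximate Solution Paths and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Giesen, Jaggi and Laue cover the solution path of a convex problem over the unit simplex by $O(1/\varepsilon)$ solutions with relative duality gap $\varepsilon$, which is optimal in the worst case. We determine how close an efficient algorithm can get to the minimum number $N_\varepsilon$ of solutions for the given instance. We consider convex combinations of two smooth convex functions whose curvature is bounded and whose values lie between positive constants. Here $O(N_\varepsilon+1/\sqrt\varepsilon)$ solutions can be found with $O(\varepsilon^{-2}\log\frac1\varepsilon)$ gradient evaluations. The additive term is necessary. Even if $N_\varepsilon=1$, avoiding it is NP-hard, and in large dimension $n$ it takes $n^{\Omega(1/\varepsilon)}$ evaluations. If the two functions differ by an affine function, then the best approximation ratio of an efficient algorithm is $\Theta(\log\frac1\varepsilon/\log\log\frac1\varepsilon)$.

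## 1 Introduction

Giesen, Jaggi and Laue [7] define the *path complexity* $N_\varepsilon$ of a parameterized convex problem as the least number of parameter intervals such that, on each of them, a single solution has relative duality gap at most $\varepsilon$. Their method uses $O(1/\varepsilon)$ intervals, and an example shows that this is optimal up to a constant factor. We ask whether such a guarantee can hold on every instance, that is, in comparison with $N_\varepsilon$ itself.

We study the problem $\min_x\,(1-t)f_0(x)+tf_1(x)$ over the unit simplex in $\mathbb R^n$. The functions $f_0,f_1$ are convex, have bounded curvature, and take values between positive constants (Definition 2). Our results are as follows.

(1) *Upper bound.* A path of size $O(N_\varepsilon+1/\sqrt\varepsilon)$ can be computed with $O(\varepsilon^{-2}\log\frac1\varepsilon)$ gradient evaluations.

(2) *Lower bound.* On some instances with $N_\varepsilon=1$ and $n=\Omega(\varepsilon^{-2})$, finding a path of size $o(1/\sqrt\varepsilon)$ takes $n^{\Omega(1/\varepsilon)}$ evaluations. For explicitly given functions the task is NP-hard.

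(3) *Affine differences.* If $f_1-f_0$ is affine, then the best ratio to $N_\varepsilon$ attainable with polynomially many evaluations is of order $\Lambda(\varepsilon):=\log\frac1\varepsilon/\log\log\frac1\varepsilon$.

(4) *Trade-off.* Suppose that $N_\varepsilon=1$, that $n$ is large, and that the gap may exceed $\varepsilon$ by a suitable constant factor. Then $n^{\Theta(k)}$ evaluations give paths of size $\Theta(1/(\varepsilon\sqrt k))$ in the worst case, for $40/\varepsilon\le k\le1/\varepsilon^2$.

The proofs rest on two ideas.

*Tilting:* A very accurate solution need not stay valid for long. We therefore subtract a small linear term from the objective, which rewards the coordinates that are about to violate the gap condition. Monotonicity of the gradient shows that this costs little whenever any long-lived solution exists.

*Hiding:* The duality gap of a convex function is not convex. We raise the objective by $O(\varepsilon)$ on a small hidden region and thereby flatten it. One point of this region is valid for all parameters, while every point outside it is valid only on a short interval. The resulting lower bounds persist if the algorithm may exceed $\varepsilon$ by any constant factor. The hard instances are not quadratic.

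**Related Work** Exact solution paths can have exponential complexity [6]. After [7], bounds of order $1/\sqrt\varepsilon$ were obtained for the Lasso [11], for concavely parameterized problems [8], and for further regularized losses [12]. These are worst-case bounds. They measure the error by the objective value or by other dual certificates, so they do not bound $N_\varepsilon$, which can be of order $1/\varepsilon$.

The closest work on instance-wise guarantees concerns convex Pareto curves, where the error is measured by objective values. In that setting a smallest approximating set for a convex bi-objective problem can be computed in polynomial time from an exact solver [3]. Our lower bounds show that this fails for the duality gap. Daskalakis, Diakonikolas and Yannakakis [2] count solver calls instead of returned solutions. For objective values in a fixed positive range they prove a ratio of $\Theta(\Lambda(\varepsilon))$ for the Chord algorithm, and of $\Omega(\log\log\frac1\varepsilon)$ for every algorithm. We know of no earlier bounds on approximating the path complexity of [7].

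Hiding a random object from an oracle algorithm is a classical technique [13]. Section 4.4 combines Maurey's sampling argument [14], enumeration as in [10], and a descent argument in the spirit of Ekeland's principle [4].

## 2 The Framework of Giesen, Jaggi and Laue

Let $S_n$ be the unit simplex with vertices $e_1,\dots,e_n$, and let $f_0,f_1:\mathbb R^n\to\mathbb R$ be convex and continuously differentiable. We consider

$$\min_{x\in S_n} f_t(x):=(1-t)f_0(x)+tf_1(x),\qquad t\in[0,1]. \tag{1}$$

Up to scaling, this is the weighted sum problem of [7, Section 3.2] on its whole parameter range. We write $h:=f_1-f_0$. The *gap* of a convex function $F$ at $x\in S_n$ is $\max_i\nabla F(x)^T(x-e_i)$, and it bounds $F(x)-\min_{S_n}F$ from above. For Problem 1 we put

$$r_i(t,x):=\nabla f_t(x)^T(x-e_i),\qquad g_t(x):=\max_i r_i(t,x).$$

The vector $r(t,x)$ is affine in $t$. We call its slope $d(x):=r(1,x)-r(0,x)$ the *drift* of $x$.

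**Definition 1** *A point $x\in S_n$ is an $\varepsilon$-approximation at $t$ if $g_t(x)\le\varepsilon f_t(x)$. An $\varepsilon$-path is a finite set that contains an $\varepsilon$-approximation for every $t\in[0,1]$. The minimum size of an $\varepsilon$-path is denoted by $N_\varepsilon$.*

Since $g_t(x)$ is convex in $t$, the parameters at which $x$ is an $\varepsilon$-approximation form a closed interval. Hence $N_\varepsilon$ is the path complexity of [7, Definition 4].

An *oracle call* returns the values and gradients of $f_0$ and $f_1$ at a point of $\mathbb R^n$. One call determines the interval of that point. From any finite pool of points that contains a path, we can thus extract a smallest one by greedy interval covering. We call this *pruning*.

A gradient is called $L$-Lipschitz if $\|\nabla F(x)-\nabla F(y)\|_\infty\le L\|x-y\|_1$.

**Definition 2** *For $0<\rho\le1$, an instance of Problem 1 is $\rho$-regular if, on $S_n$, both $f_0$ and $f_1$ take values in $[\rho,1]$ and have 1-Lipschitz gradients.*

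Definition 1 is invariant under scaling, so every positive instance with Lipschitz gradients can be made $\rho$-regular for some $\rho$. This includes the separable polytope distance and kernel learning problems of [7]. Throughout, instances are $\rho$-regular, $\varepsilon$ is sufficiently small, and implied constants may depend on $\rho$.

If $F$ has a 1-Lipschitz gradient on $S_n$, then

$$F(x+\beta(e_i-x))\le F(x)-\beta\,\nabla F(x)^T(x-e_i)+2\beta^2\qquad(x\in S_n,\ 0\le\beta\le1). \tag{2}$$

For convex $F$ of this kind, the Frank–Wolfe algorithm finds a point of gap at most $\lambda$ with $O(1/\lambda)$ gradient evaluations [1], [9, Theorem 2].

Convexity and (2) give $-1\le r_i(t,x)\le3$. Hence $\|d(x)\|_\infty\le4$, and $g_t(x)$ is 4-Lipschitz in $t$. Let $\delta:=\rho\varepsilon$. Every $\varepsilon$-approximation has gap at most $\varepsilon$, and every point of gap at most $\delta$ is an $\varepsilon$-approximation.

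Let $\sigma$ be the power of two in $(\delta/16,\delta/8]$. The multiples of $\sigma$ in $[0,1]$ are the *grid points*. For each grid point $u$ we compute a point $x_u$ with $g_u(x_u)\le\delta/8$. It is an $\varepsilon$-approximation within distance $\sigma$ of $u$, which recovers the bound $N_\varepsilon=O(1/\varepsilon)$ of [7].

Two examples on $S_2$ show the range of $N_\varepsilon$. For $f_0=(1+x_1^2)/2$ and $f_1=(1+x_2^2)/2$ we have $g_t(x)\ge|x_1-t|/3$ for $t\in[\frac13,\frac23]$, so $N_\varepsilon=\Theta(1/\varepsilon)$. For $f_t=(1+2x_2+tx_1)/3$ the vertex $e_1$ is always optimal, so $N_\varepsilon=1$. Yet the forward algorithm of [7] takes steps of length $O(\varepsilon)$ on the second instance, and so misses $N_\varepsilon$ by a factor $\Omega(1/\varepsilon)$.

## 3 Computing Short Paths

We first show that, on average over $t$, all approximate solutions have nearly the same drift. Let

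$$\omega(t):=\sup\{\|d(x)-d(y)\|_\infty : x,y\in S_n,\ g_t(x)\le\varepsilon,\ g_t(y)\le\varepsilon\}.$$

**Lemma 3** *The range $[0,1]$ can be subdivided into $O(1/\sqrt\varepsilon)$ closed intervals $Z$, called cells, such that $|Z|\,\omega(t)\le\varepsilon$ for all $t\in Z$.*

**Proof:** Let $x,y$ have gap at most $\varepsilon$ at $t$. For $j\in\{0,1\}$ put $v_j:=\nabla f_j(x)-\nabla f_j(y)$ and $B_j:=v_j^T(x-y)\in[0,4]$. Then

$$(1-t)B_0+tB_1\le g_t(x)+g_t(y)\le2\varepsilon.$$

The function $z\mapsto f_j(z)-f_j(y)-\nabla f_j(y)^T(z-y)$ is non-negative. At $x$ it has value at most $B_j$ and gradient $v_j$. So (2) gives $v_j^T(x-e_i)\le B_j/\beta+2\beta$ for all $0<\beta\le1$. Letting $\beta$ tend to $\min\{1,\sqrt{B_j}\}$ bounds this by $3\sqrt{B_j}$. Therefore

$$r_i(j,x)-r_i(j,y)=v_j^T(x-e_i)+\nabla f_j(y)^T(x-y)\le 3\sqrt{B_j}+f_j(x)-f_j(y).$$

The same holds with $x$ and $y$ exchanged. Taking the difference of the cases $j=1$ and $j=0$, we get

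$$\|d(x)-d(y)\|_\infty\le|h(x)-h(y)|+5\sqrt{\varepsilon/t}+5\sqrt{\varepsilon/(1-t)}. \tag{3}$$

The optimal value $\varphi(t):=\min_{S_n}f_t$ is concave and 1-Lipschitz. Let $M:=\lceil1/\sqrt\varepsilon\rceil$, let $J_j:=[\frac{j-1}M,\frac jM]$, and let $s_j\in[-1,1]$ be the slope of the secant of $\varphi$ over $J_j$. Suppose that $t\in J_j$ with $1<j<M$. We apply

$$\varphi(s)\le f_s(x)\le\varphi(t)+\varepsilon+(s-t)h(x)$$

at $s=t\pm1/M$. By concavity this yields $s_{j+1}-\varepsilon M\le h(x)\le s_{j-1}+\varepsilon M$, and likewise for $y$. By (3), the function $\omega$ is bounded on $J_j$ by

$$\omega_j:=s_{j-1}-s_{j+1}+2\varepsilon M+5\sqrt{\frac{\varepsilon M}{j-1}}+5\sqrt{\frac{\varepsilon M}{M-j}}.$$

On the two outer intervals we use the bound $\omega_1=\omega_M:=8$. The slopes telescope, so $\sum_j\omega_j\le20+2\varepsilon M^2+20M\sqrt\varepsilon=O(1)$. Cutting each $J_j$ into $\lceil\omega_j/(\varepsilon M)\rceil$ equal parts gives $O(1/\sqrt\varepsilon)$ cells as required. □

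The next lemma competes with an unknown solution $x^*$. We write $v^+$ and $v^-$ for the positive and negative parts of a vector, so that $v=v^+-v^-$.

**Lemma 4** *Let $u$ be a grid point and let $[u,u+L]$ lie in a cell. Suppose that some $x^*\in S_n$ has gap at most $\varepsilon$ on $[u,u+L]$. Let $w:=d(x_u)^+$ and $0<\Delta\le\rho L/16$, and let $y$ have gap at most $\delta/8$ for the tilted function $x\mapsto f_u(x)-\Delta w^Tx$. Then $g_t(y)\le\delta/2$ for all $t\in[u,u+\Delta]$.*

**Proof:** The gap conditions for $x^*$ at $u$ and $u+L$ say that $r_i(u,x^*)+L\,d_i(x^*)^+\le\varepsilon$. Since $L\omega(u)\le\varepsilon$, it follows that

$$r_i(u,x^*)+Lw_i\le2\varepsilon\qquad\text{for all }i. \tag{4}$$

The assumption on $y$ reads

$$r_i(u,y)+\Delta w_i\le\Delta w^Ty+\delta/8\qquad\text{for all }i. \tag{5}$$

We average (4) with weights $y_i$ and (5) with weights $x_i^*$, add the results, and drop the term $\Delta w^Tx^*\ge0$. This gives

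$$(\nabla f_u(y)-\nabla f_u(x^*))^T(y-x^*)+(L-\Delta)\,w^Ty\le 17\varepsilon/8.$$

The first term is non-negative by convexity, and $\Delta/(L-\Delta)\le\rho/15$. Hence $\Delta w^Ty\le\delta/4$, and the right side of (5) is at most $3\delta/8$.

In particular $g_u(y)\le\varepsilon$, so $d_i(y)\le w_i+\omega(u)$. For $t\in[u,u+\Delta]$ we conclude that

$$r_i(t,y)\le r_i(u,y)+\Delta w_i+\Delta\omega(u)\le 3\delta/8+\delta/16\le\delta/2.\qquad\square$$

The algorithm needs to know neither the cells nor $L$. It tries all scales in both directions.

**Algorithm 1** TiltedPath $(\varepsilon,\rho)$

1. For every grid point $u$, compute $x_u$ and add it to the pool.
2. For every grid point $u$, every power of two $\Delta\in(\rho\sigma/32,1]$, and both $w\in\{d(x_u)^+,d(x_u)^-\}$, add a point of gap at most $\delta/8$ for $f_u(x)-\Delta w^Tx$.
3. Prune the pool.

**Theorem 5** *On every $\rho$-regular instance, Algorithm 1 makes $O(\varepsilon^{-2}\log\frac1\varepsilon)$ oracle calls and returns an $\varepsilon$-path of size $O(N_\varepsilon+1/\sqrt\varepsilon)$.*

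**Proof:** The algorithm solves $O(\frac1\varepsilon\log\frac1\varepsilon)$ problems, each with $O(1/\varepsilon)$ calls.

Overlay an optimal subdivision of $[0,1]$ with the cells of Lemma 3. This gives $N_\varepsilon+O(1/\sqrt\varepsilon)$ intervals. It suffices to cover each such interval $[a,b]$ by $O(1)$ points of the pool. If $\ell:=b-a<4\sigma$, then five of the points $x_u$ suffice.

Otherwise let $\Delta$ be the power of two in $(\rho\ell/128,\rho\ell/64]$. Given $t$ in the left half of $[a,b]$, let $u$ be the first grid point with $u\ge t$. Then $L:=b-u\ge\ell/4$, so Lemma 4 applies. The resulting point of the pool has gap at most $\delta/2+4\sigma\le\delta$ on $[t,t+\Delta]$. Thus $\lceil64/\rho\rceil$ points cover the left half. Replacing $t$ by $1-t$ exchanges $d^+$ and $d^-$ and handles the right half. □

In particular, the path is optimal up to a constant factor whenever $N_\varepsilon\ge1/\sqrt\varepsilon$.

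### 3.1 Functions with an Affine Difference

If the parameter multiplies only an affine term, as in mean-variance portfolio selection, then the additive term can be replaced by a small factor.

**Theorem 6** *On $\rho$-regular instances with affine $f_1-f_0$, an $\varepsilon$-path of size $O(N_\varepsilon\Lambda(\varepsilon))$ can be computed with $\mathrm{poly}(1/\varepsilon)$ oracle calls.*

**Proof:** For a multiple $\nu\in[-2,1]$ of $\varepsilon$, let $c_i:=h(e_i)-\nu$. Then $|c_i|\le3$, and $h(x)=\nu+c^Tx$ on $S_n$. For grid points $u\le v$ let

$$F_{u,v}(x):=f_0(x)+u\,x^Tc^+-v\,x^Tc^-,\qquad\Psi(u,v):=\min_{S_n}F_{u,v}.$$

The pool consists of the points $x_u$ and, for all $\nu,u,v$, a point $y_{u,v}$ of gap at most $\sigma^2$ for $F_{u,v}$. We return the pruned pool.

On $S_n$ we have $f_t(x)=F_{u,v}(x)+t\nu+(t-u)x^Tc^++(v-t)x^Tc^-$. The gap is subadditive, and the gap of a linear function with non-negative coefficients is at most its value. So $y=y_{u,v}$ satisfies

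$$g_t(y)\le\sigma^2+(t-u)\,y^Tc^++(v-t)\,y^Tc^-\qquad(u\le t\le v). \tag{6}$$

Take an interval of an optimal subdivision, with solution $x^*$, and enlarge it to the nearest grid points $a<b$. Then $x^*$ has gap at most $2\varepsilon$ on $[a,b]$. Fix $\nu$ such that $0\le c^Tx^*\le\varepsilon$. We cover the left half of $[a,b]$ by $O(\Lambda(\varepsilon))$ points of the pool. The right half is treated in the same way, with $c^+$ and $c^-$ exchanged.

*The function $\Psi$ is almost constant.* Let $G_t:=\nabla f_0(x^*)+tc$ and $\mu:=G_a^Tx^*$. Then $\mu\le G_b^Tx^*\le\mu+\varepsilon$, and all entries of $G_a$ and $G_b$ are at least $\mu-2\varepsilon$. Their entrywise minimum is $G:=\nabla F_{a,b}(x^*)$. Hence $x^*$ has gap at most $2\varepsilon$ for $F_{a,b}$, and

$$(b-a)\,x^{*T}c^+=(G_b-G)^Tx^*\le3\varepsilon,\qquad(b-a)\,x^{*T}c^-=(G_a-G)^Tx^*\le2\varepsilon.$$

For $a\le u\le v\le b$ this gives

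$$\Psi(a,b)\le\Psi(u,v)\le F_{u,v}(x^*)\le\Psi(a,b)+7\varepsilon. \tag{7}$$

Evaluating $F_{u',v}$ and $F_{u,b}$ at $y=y_{u,v}$, where $a\le u'\le u$, we obtain

$$(u-u')\,y^Tc^+\le\Psi(u,v)-\Psi(u',v)+\sigma^2,\qquad(b-v)\,y^Tc^-\le8\varepsilon. \tag{8}$$

*The steps grow quickly.* If $b-a\le128\sigma/\rho$, then $O(1)$ of the points $x_u$ suffice. Otherwise the left half is covered by $O(1)$ blocks $[u_0,v]$ with grid endpoints and $v-u_0\le\rho(b-v)/32$. Within such a block the last term of (6) is at most $\delta/4$, by (8).

Starting from $u_0$, put $y_j:=y_{u_j,v}$. Let $u_{j+1}\le v$ be the largest grid point such that $\Delta_j:=u_{j+1}-u_j$ satisfies $\Delta_j\,y_j^Tc^+\le\delta/2$. Then $\Delta_j\ge\sigma$, and by (6) the point $y_j$ has gap at most $\delta$ on $[u_j,u_{j+1}]$.

Suppose that $v$ is reached after $K+2$ steps, where $1\le K\le1/\sigma$. For $1\le j\le K$, maximality gives $2\Delta_j\,y_j^Tc^+>\delta/2$. By (8) and (7),

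$$\sum_{j=1}^K\frac{\Delta_{j-1}}{\Delta_j}\le\frac4\delta\sum_{j=1}^K\Delta_{j-1}\,y_j^Tc^+\le\frac4\delta\,(7\varepsilon+K\sigma^2)\le\frac{32}\rho.$$

The inequality of arithmetic and geometric means gives $\sigma\le\Delta_0/\Delta_K\le(32/(\rho K))^K$. Hence $K=O(\Lambda(\varepsilon))$. □

## 4 Lower Bounds

We now show that Theorems 5 and 6 are tight. Fix a constant $\gamma\ge1$, on which implied constants may also depend. An algorithm may return a $\gamma\varepsilon$-path, but its size is still compared with $N_\varepsilon$.

### 4.1 Locked Instances

Let $\psi(s)$ equal $0$ for $s\le0$, $s^2/2$ for $0\le s\le1$, and $s-\frac12$ for $s\ge1$. The smoothed maximum

$$\operatorname{smax}_\theta(A,B):=A+\theta\,\psi\big((B-A)/\theta\big)$$

is convex and non-decreasing in $(A,B)$, and lies between $\max\{A,B\}-\theta/2$ and $\max\{A,B\}$. For functions $A,B$ its gradient is $(1-\psi')\nabla A+\psi'\nabla B$. This equals $\nabla A$ where $B\le A$, and $\nabla B$ where $B\ge A+\theta$. Differentiating the gradient along a segment gives the following fact.

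(S) Suppose that on the simplex $\nabla A$ and $\nabla B$ are $L$-Lipschitz, and that $\|\nabla A-\nabla B\|_\infty\le R$ wherever $0\le B-A\le\theta$. Then $\operatorname{smax}_\theta(A,B)$ has an $(L+R^2/\theta)$-Lipschitz gradient on the simplex.

Let $C_0$ be an absolute constant that is large enough for the constructions in Sections 4.2 and 4.3.

**Definition 7** *A lock of scale $\eta\le1/16$ is a pair of convex, continuously differentiable functions $P,W:\mathbb R^m\to\mathbb R$ such that*

- *on $\mathbb R^m$, the function $P$ is non-negative and $\nabla P$ is 2-Lipschitz, and*
- *on $S_m$, the quantities $P$, $|W|$ and $\|\nabla W\|_\infty$ are at most $C_0$, and $\nabla W$ is $(C_0/\eta)$-Lipschitz.*

*A point $p\in\mathbb R^m$ is silent if $\eta W(p)\le P(p)$. A point $p\in S_m$ is a key if $\eta W(p)\ge P(p)+2\eta$.*

Let $n:=2m$. For $x\in\mathbb R^n$ define $z:=x_1+\dots+x_m$ and $p_i:=x_i+x_{m+i}$. This maps $S_n$ onto $[0,1]\times S_m$. We call $x$ silent if $p$ is silent. For a function of $(z,p)$ whose partial derivative in $z$ is $D$, the gap on $S_n$ equals

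$$\max\{Dz,\,-D(1-z)\}+(\text{the gap in }p\text{ on }S_m). \tag{9}$$

A *profile* is a convex function $q:\mathbb R\to[0,\infty)$ with a 2-Lipschitz derivative and with $q\le1$ on $[0,1]$. Given a lock and a profile, let

$$F_q(x):=\operatorname{smax}_\eta\big(q(z)+P(p),\ \eta W(p)\big).$$

At a silent point, $F_q$ has the same value and gradient as $q(z)+P(p)$. With a large absolute constant $C_1$ we define two instances.

*Instance A.* Let $q_0(z):=(z-\frac12+\sqrt\eta)^2$ and $q_1(z):=(z-\frac12-\sqrt\eta)^2$. Put $f_j:=\frac34+F_{q_j}/C_1$ for $j=0,1$.

*Instance B.* Let $\beta:=\eta/\ln(1/\eta)$ and $\zeta:=\sqrt\beta$. Let $q(z):=\beta\,(z+\zeta-1-\ln(z+\zeta))$ for $z\ge0$, continued by its tangent for $z<0$. This is a profile, and $q(0)\le\frac\beta2\ln\frac1\beta\le\eta$. Put $f_t:=\frac34+(F_q+tz)/C_1$. Here $f_1-f_0$ is linear.

**Lemma 8** *For every lock of scale $\eta\le\varepsilon$ the following hold.*

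*(i) Both instances are $\frac12$-regular.*

*(ii) If the lock has a key, then $N_\varepsilon=1$ for both instances.*

*(iii) For Instance A, every $\gamma\varepsilon$-path of silent points has size at least $\sqrt\eta/(2C_1\gamma\varepsilon)$.*

*(iv) For Instance B with $\eta\ge\varepsilon/2$, every $\gamma\varepsilon$-path of silent points has size $\Omega(\Lambda(\varepsilon))$.*

**Proof:** (i) Let $A:=q(z)+P(p)$ and $B:=\eta W(p)$. On $S_n$ both are $O(1)$ and have $O(1)$-Lipschitz gradients. Since $q$ and $P$ are non-negative with 2-Lipschitz gradients everywhere, we have $q'^2\le4q$ and $\|\nabla P\|_\infty^2\le4P$. Wherever $A\le B$ on $S_n$ we have $A\le C_0\eta$, and so $\|\nabla A-\nabla B\|_\infty=O(\sqrt\eta)$. By (S), the gradient of $F_q$ is $O(1)$-Lipschitz. The claim follows for large $C_1$.

(ii) Let $p$ be a key. Take $z=\frac12$ in Instance A and $z=0$ in Instance B. The profiles are at most $\eta$ there, so each $F_q$ has the gradient of $\eta W(p)$. The first term of (9) vanishes for all $t$: in Instance A because $D=0$, and in Instance B because $D\ge0$ and $z=0$. The second term is at most $2C_0\eta/C_1\le\varepsilon/2\le\varepsilon f_t$.

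For the remaining parts put $E:=C_1\gamma\varepsilon$, and let $D$ be the derivative of $C_1f_t$ in $z$. By (9), a $\gamma\varepsilon$-approximation at $t$ satisfies

$$Dz\le E\qquad\text{and}\qquad-D(1-z)\le E. \tag{10}$$

(iii) At a silent point, $D=2\big(z-\frac12+(1-2t)\sqrt\eta\big)$. If $D>0$ then $z\ge\frac14$, and if $D<0$ then $z\le\frac34$. So (10) gives $|D|\le4E$. As $D$ has slope $-4\sqrt\eta$ in $t$, the point is valid on an interval of length at most $2E/\sqrt\eta$.

(iv) At a silent point, $D=t+\beta-\beta/(z+\zeta)$. Suppose that the point is valid at $t<t'$, both in $[E,\zeta/8]$. Note that $\beta\le E\le t$.

We claim that $z\ge\beta/(8t)$. This is clear if $z\ge\frac12$. Otherwise (10) gives $\beta/(z+\zeta)\le t+\beta+2E\le4t$. Thus $z+\zeta\ge\beta/(4t)\ge2\zeta$, which implies the claim.

At $t'$, the first inequality of (10) gives $t'z\le E+\beta\le2E$. Hence $t'/t\le16E/\beta$. Covering $[E,\zeta/8]$ therefore takes at least $\ln(\zeta/(8E))/\ln(16E/\beta)$ points. This is $\Omega(\Lambda(\varepsilon))$, because $\zeta/(8E)=\varepsilon^{-1/2+o(1)}$ and $E/\beta=O(\log\frac1\varepsilon)$. □

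### 4.2 A Lower Bound on Oracle Calls

**Theorem 9** *For every $\gamma\ge1$ there is a $\kappa>0$ with the following property. Let $\varepsilon$ be sufficiently small, let $k\ge1/\varepsilon$ be an integer, and let $n\ge2k^2$ be even. Consider any randomized algorithm that makes at most $n^{\kappa k}$ oracle calls.*

*(a) There is a $\frac12$-regular instance on $S_n$ with $N_\varepsilon=1$ on which the algorithm returns a $\gamma\varepsilon$-path of size less than $\kappa/(\varepsilon\sqrt k)$ with probability at most $\frac13$. For $k=\lceil1/\varepsilon\rceil$ this size is $\Omega(1/\sqrt\varepsilon)$.*

*(b) For $k=\lceil1/\varepsilon\rceil$, the same holds with the size $\kappa\Lambda(\varepsilon)$ for an instance with linear $f_1-f_0$.*

**Proof:** Let $m:=n/2$ and $\eta:=1/k$. Let $T$ be a uniformly random $k$-subset of $\{1,\dots,m\}$, and write $p(T):=\sum_{i\in T}p_i$. We use the lock

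$$P(p):=\|p\|_2^2,\qquad W(p):=8p(T)-4.$$

The uniform distribution on $T$ is a key, so $N_\varepsilon=1$ for every $T$.

Fix $p\in\mathbb R^m$ and let $H:=\{i:p_i\ge1/(4k)\}$. Suppose that $p$ is not silent. Then $p(T)>\frac12$, and $k\|p\|_2^2<8p(T)\le8\sqrt k\,\|p\|_2$. Hence $\|p\|_2^2<64/k$ and $|H|\le1024k$. Moreover $p(T\cap H)>\frac14$, so the Cauchy–Schwarz inequality gives $|T\cap H|\ge k/1024$.

The set $H$ does not depend on $T$. A union bound over the subsets of the $k$ random elements shows that $p$ fails to be silent with probability at most

$$2^k\,(1024k/m)^{k/1024}\le m^{-k/3000}.$$

Here we used that $m\ge k^2$ and that $k$ is large.

Fix the random bits of the algorithm, and run it on the instance in which $W$ is replaced by $0$. List its queries, and list its output as well if the output has fewer points than claimed. This list has at most $n^{\kappa k}+k$ entries and does not depend on $T$. For small $\kappa$, all its entries are silent with probability at least $\frac23$.

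In that event the algorithm receives the same answers on the instance defined by $T$, and returns the same output. By Lemma 8(iii) or (iv), an output smaller than claimed is then not a $\gamma\varepsilon$-path. Averaging over the random bits yields a single set $T$ with the stated property. □

### 4.3 NP-Hardness

The obstruction remains when the functions are fully known. We use the following result of Feige [5, Section 2.1]. Consider CNF formulas in which every clause has three distinct variables and every variable occurs in exactly five clauses. For some absolute constant $\xi>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which no assignment satisfies more than a fraction $1-\xi$ of the clauses.

**Theorem 10** *For every $\gamma\ge1$ there is a $\kappa>0$ for which the following problem is NP-hard. Given a sufficiently small $\varepsilon$, with $1/\varepsilon$ in unary, and explicit formulas for a $\frac12$-regular instance, distinguish $N_\varepsilon=1$ from $N_{\gamma\varepsilon}\ge\kappa/\sqrt\varepsilon$. For instances with linear $f_1-f_0$, it is NP-hard to distinguish $N_\varepsilon=1$ from $N_{\gamma\varepsilon}\ge\kappa\Lambda(\varepsilon)$.*

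**Proof:** Take a formula with $k$ variables and $5k/3$ clauses. Index the $m:=2k$ coordinates of $p$ by the literals. With $\theta:=\xi/(4k)$ put

$$P(p):=\sum_{v}\Big(p_v+p_{\bar v}-\frac1k\Big)^2,\qquad V(p):=\frac35\sum_{\text{clauses }\{a,b,c\}}\operatorname{smax}_\theta\big(\operatorname{smax}_\theta(p_a,p_b),p_c\big),$$

and $W:=\frac8\xi\,(V-1+\frac\xi2)$. Each literal occurs in at most five clauses. So the partial derivatives of $V$ lie in $[0,3]$, and by (S) the gradient of $V$ is $O(k)$-Lipschitz. Thus $(P,W)$ is a lock of any scale $\eta\le\min\{1/k,1/16\}$. We choose $\varepsilon=\eta\le\xi^2/(36C_0k)$ sufficiently small, with $1/\eta$ a square of size $O(k)$.

An assignment corresponds to the point with weight $1/k$ on each true literal. For a satisfying assignment we have $P=0$ and $V\ge1-k\theta=1-\xi/4$. So $W\ge2$, and this point is a key.

In the other case, $V\le1-\xi$ at all assignment points. By convexity the same holds on their convex hull $Q=\{p\in S_m:P(p)=0\}$. Suppose that some $p\in S_m$ is not silent. Then $P(p)<C_0\eta$, and the $\ell_1$-distance from $p$ to $Q$ is at most

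$$\sum_v\Big|p_v+p_{\bar v}-\frac1k\Big|\le\sqrt{kP(p)}\le\frac\xi6.$$

This gives $V(p)\le1-\xi/2$ and $W(p)\le0$, a contradiction. So all points of $S_m$ are silent. Both claims now follow from Lemma 8. □

### 4.4 The Trade-off Between Calls and Size

Finally we show that the exponent in Theorem 9(a) has the right order.

**Theorem 11** *For every integer $k\ge40/\varepsilon$ and every $\rho$-regular instance, a $(9\varepsilon/\rho)$-path of size $O\big((1+\frac1{\varepsilon\sqrt k})N_\varepsilon\big)$ can be computed with $n^k\,\mathrm{poly}(1/\varepsilon)$ oracle calls.*

**Proof:** An *anchor* is an average of $k$ vertices of $S_n$, with repetitions allowed. For every anchor $\hat x$ and every grid point $t$, we start at $\hat x$ and take Frank–Wolfe steps of size $\varepsilon/2$ for $f_t$ until the gap is at most $5\varepsilon$. By (2), each step gains at least $2\varepsilon^2$, so there are $O(\varepsilon^{-2})$ steps. Each step moves at most $\varepsilon/2$ of the weight away from $\hat x$. The final point therefore has the form $y=(1-\alpha)\hat x+\alpha x'$ with $x'\in S_n$, and

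$$f_t(y)\le f_t(\hat x)-4\varepsilon\alpha. \tag{11}$$

We prune the pool of these final points, at accuracy $9\varepsilon/\rho$.

Let $[a,b]$ and $x^*$ be as in the proof of Theorem 6, so that $x^*$ has gap at most $2\varepsilon$ on $[a,b]$. Let $K:=\max\{1,\sqrt{10/k}/\varepsilon\}$. By symmetry it suffices to cover the left half of $[a,b]$ by $6K$ points of gap at most $9\varepsilon$.

*A good anchor exists.* Let $\hat x$ be the average of $k$ vertices drawn independently according to $x^*$. Let $s\in\{a,b\}$ and $G:=\nabla f_s(x^*)$. Write $x^*$ as an average of $k$ copies of itself, and replace the copies by the samples one at a time. By smoothness, each replacement raises the expectation of $f_s$ by at most $2/k^2$. So the non-negative variable $f_s(\hat x)-f_s(x^*)-G^T(\hat x-x^*)$ has mean at most $2/k$. It exceeds $K^2\varepsilon^2$ with probability at most $\frac15$.

The variable $G^T\hat x-\min_iG_i$ is an average of $k$ independent terms in $[0,4]$ with mean at most $2\varepsilon$. Its variance is at most $8\varepsilon/k$, so it exceeds $3\varepsilon$ with probability at most $\frac15$.

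Some anchor $\hat x$ avoids all four events. For this anchor, convexity at $x^*$ gives

$$f_s\big((1-\alpha)\hat x+\alpha x'\big)\ge f_s(\hat x)-K^2\varepsilon^2-3\varepsilon\alpha\qquad(x'\in S_n,\ 0\le\alpha\le1). \tag{12}$$

This holds for $s\in\{a,b\}$, and hence for all $s\in[a,b]$.

*The gap at $b$ is bounded.* Let $y$ be computed from $\hat x$ at a grid point $t=a+\tau(b-a)$ in $[a,b]$. The affine function

$$U(s):=f_s(y)-f_s(\hat x)+K^2\varepsilon^2+3\varepsilon\alpha$$

is non-negative on $[a,b]$ by (12), and $U(t)\le K^2\varepsilon^2-\varepsilon\alpha$ by (11). Thus $\alpha\le K^2\varepsilon$ and $\tau\,U(b)\le K^2\varepsilon^2$.

Applying (12) and (2) to the point $y+\beta(e_i-y)$ gives $g_b(y)\le3\varepsilon+U(b)/\beta+2\beta$ for $0<\beta\le1$. Together with $g_b\le3$, this yields $g_b(y)\le3\varepsilon+3\sqrt{U(b)}$. The same argument gives $g_b(\hat x)\le3\varepsilon+3K\varepsilon$.

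The entries of $\nabla f_b$ differ by at most 4, and $\nabla f_b$ is 1-Lipschitz. So $g_b$ is 4-Lipschitz in the $\ell_1$-norm, and $g_b(y)\le g_b(\hat x)+8\alpha$. Altogether,

$$g_b(y)\le3\varepsilon+\varepsilon\min\{3K/\sqrt\tau,\ 11K^2\}. \tag{13}$$

*Covering.* Let $\tau_j:=(j/(6K))^2$ and $t_j:=a+\tau_j(b-a)$. At most $6K$ indices $j\ge0$ satisfy $\tau_j\le\frac12$. For each of them let $y_j$ be computed from $\hat x$ at the first grid point $t\ge t_j$. Then $g_{t_j}(y_j)\le6\varepsilon$. By (13) and convexity of the gap in the parameter, the gap of $y_j$ on $[t_j,t_{j+1}]$ is at most

$$6\varepsilon+2(\tau_{j+1}-\tau_j)\,\varepsilon\min\{3K/\sqrt{\tau_j},\ 11K^2\}\le9\varepsilon.\qquad\square$$

For $\rho=\frac12$ and $\gamma=18$, Theorems 9(a) and 11 together give result (4) of the introduction.

## 5 Conclusion

For convex combinations of two regular functions, the worst-case optimality of [7] can be strengthened to a guarantee of $O(N_\varepsilon+1/\sqrt\varepsilon)$ on each instance. Polynomially many oracle calls do not suffice to lower the order of the additive term. The same is true of the ratio $\Theta(\Lambda(\varepsilon))$ for affine differences.

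Our lower bounds concern the general framework and do not apply to its quadratic applications. For $f_t(x)=x^TK_tx$ with positive semi-definite $K_t$ and $\varepsilon\le2$, the function $g_t-\varepsilon f_t$ is convex. Finding one solution for a given interval is then a convex problem.
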